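\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the necessity of commutativity for the limiting spectral distribution of general information-plus-noise type matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C_n=\frac1N T_n^{1/2}(R_n+X_n)(R_n+X_n)^*T_n^{1/2}$, where $X_n$ is $n\times N$ with i.i.d.\ standardized entries, and suppose that $S_n=\frac1NR_nR_n^*$, $T_n$ and $T_n^{-1}$ have bounded norms. For commuting $S_n$ and $T_n$, Zhou, Bai and Hu described the limiting spectrum of $C_n$ by two equations involving the joint eigenvalue law $H$. We determine how far commutativity can be relaxed if these equations are to hold, with one law $H$, at all aspect ratios $c=\lim n/N\in(0,1]$, or equivalently at infinitely many. They hold if and only if the spectrum of every $xS_n+yT_n^{-1}$ converges to the law of $xs+y/t$ under $H$. Given the limiting spectra of $S_n$ and $T_n$, this forces the commutator to vanish in normalized Frobenius norm exactly when one of the two spectra dominates no positive multiple of Lebesgue measure on any interval. We bound the commutator sharply in terms of $H$, and construct examples where the equations are exact although $[S_n,T_n^{-1}]$ is as large as the spectra allow. If $T_n$ has $k$ fixed eigenvalues and the signal power is bounded below, we prove a lower bound of optimal order for the largest error of the equations over any $4k+4$ ratios. In general, validity at finitely many ratios does not imply validity at all.
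\end{abstract}

\noindent\textbf{Keywords:} Limiting spectral distribution, Information-plus-noise matrix, Commutativity, Property L

\section{Introduction}

The empirical spectral distribution (ESD) $F^M$ of an $n\times n$ Hermitian matrix $M$ puts mass $1/n$ at each eigenvalue. A weak limit $F$ of ESDs is called a limiting spectral distribution (LSD). It is usually identified by an equation for its Stieltjes transform $m(z)=\int(x-z)^{-1}dF(x)$, $z\in\mathbb C^+$.

Such equations were found for sample covariance matrices in \cite{MP,Sil}, and for a signal in white noise by Dozier and Silverstein \cite{DS}. Zhou, Bai and Hu \cite{ZBH} combined the two models in the general information-plus-noise type matrix
\begin{equation}\label{model}
C_n=\frac1N T_n^{1/2}(R_n+X_n)(R_n+X_n)^*T_n^{1/2}.
\end{equation}
They assumed that $n/N\to c$, that $S_n=\frac1NR_nR_n^*$ commutes with $T_n$, and that the empirical law of the paired eigenvalues $(s_i,t_i)$ converges to $H$. Then $C_n$ has an LSD $F_{c,H}$, whose Stieltjes transform solves
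\begin{equation}\label{system}
m=\int\frac{dH(s,t)}{\frac{st}{1+cg}-(1+cmt)z+t(1-c)},\qquad
g=\int\frac{t\,dH(s,t)}{\frac{st}{1+cg}-(1+cmt)z+t(1-c)}.
\end{equation}
Remark 2.3 of \cite{ZBH} says that commutativity is necessary for this expression. The assumption is kept in the later work on the density and support of the LSD \cite{ZHBS} and on the separation of eigenvalues \cite{BHSZ1,BHSZ2}.

Without commutativity, the ESD is still close to a deterministic equivalent, which depends on $n$ and is defined through matrix inverses. This goes back to Hachem, Loubaton and Najim \cite{HLN}. It has been refined to the absence of outlying eigenvalues \cite{ZZXS} and recently to local laws at regular right edges \cite{HHB}. These results do not say when a limit exists, a difficulty pointed out in \cite[Remark 3.3]{HLN}. Nor do they say when the limit can be written as \eqref{system} with a probability law $H$. For a different, centered model, Hazarika and Paul \cite[Section 7]{HP} give sufficient conditions under which the coefficient matrices may be replaced by nearby commuting ones.

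In this paper we answer both questions when $S_n$, $T_n$ and $T_n^{-1}$ are bounded and the ratio $c$ ranges over an infinite subset of $(0,1]$. The range of \eqref{system} turns out to extend far beyond nearly commuting matrices. For example, let $n=2k$, $r_j=\cos(\pi j/k)$ and
\begin{equation}\label{circle}
S_n=\bigoplus_{j=1}^k\begin{pmatrix}1+r_j&0\\0&1-r_j\end{pmatrix},\qquad
T_n^{-1}=\bigoplus_{j=1}^k\begin{pmatrix}2&r_j\\r_j&2\end{pmatrix}.
\end{equation}
Here $S_n-I$ and $T_n^{-1}-2I$ anticommute. Yet the LSD of $C_n$ is $F_{c,H}$ for every $c\in(0,1]$, where $H$ is the law of $(1+\cos\theta,\,1/(2+\sin\theta))$ with $\theta$ uniform. We determine exactly which pairs of LSDs of $S_n$ and $T_n$ admit an example that does not asymptotically commute, and we bound the commutator sharply. We also show that the closed curve above is no accident: if the support of $H$ has empty interior and does not separate the plane, then the hypotheses of \cite{ZBH} are necessary up to a negligible perturbation. Finally, we examine what finitely many ratios can detect.

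Our criterion is an asymptotic form of property L of Motzkin and Taussky \cite{MT}. They proved that Hermitian matrices $P,Q$ commute if the eigenvalues of $xP+yQ$ are linear in $(x,y)$. Commutativity also follows if the Weyl calculus of the pair is positive as an operator-valued map; see \cite{DK} and the references there. Our criterion involves only limits of normalized traces, and \eqref{circle} shows that it is strictly weaker. Hein\"avaara \cite{Hei} represents the traces $\tr f(xP+yQ)$ of an arbitrary Hermitian pair by a positive planar measure, but only after an integral transform of $f$.

Section \ref{s2} states the results, and Sections \ref{s3}--\ref{s5} prove them. Section \ref{s6} gives explicit examples. Standard lemmas are collected in the Appendix.

\section{Main results}\label{s2}

We work under the following assumptions.
\begin{itemize}
\item \textbf{Assumption (a)}: $S_n$ and $T_n$ are nonrandom $n\times n$ Hermitian matrices with $0\le S_n\le KI$ and $K^{-1}I\le T_n\le KI$, for a constant $K\ge2$. We call the sequence $(S_n,T_n)$ a \emph{population}.
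\item \textbf{Assumption (b)}: $N\ge n$, $c_n=n/N\to c\in(0,1]$, and $R_n$ is a nonrandom $n\times N$ matrix with $\frac1NR_nR_n^*=S_n$.
\item \textbf{Assumption (c)}: The entries of $X_n$ are i.i.d., with a fixed real or complex law of mean zero and variance one.
\end{itemize}
The letter $H$ always denotes a probability law with compact support in $[0,\infty)\times(0,\infty)$. We say that $H$ \emph{fits} the population at the ratio $c$ if $F^{C_n}\to F_{c,H}$ almost surely. By Lemma \ref{limit} below, this does not depend on the choice of $N$, of $R_n$ or of the law of the entries.

Write $\av M=\frac1n\tr M$ and $\|M\|_2^2=\av{MM^*}$. We measure the failure of commutativity by
\[
\Delta=\limsup_{n\to\infty}\big\|[S_n,T_n^{-1}]\big\|_2^2 .
\]
Since $[S_n,T_n]=-T_n[S_n,T_n^{-1}]T_n$, this is within a factor $K^4$ of $\limsup\|[S_n,T_n]\|_2^2$.

The first theorem gives the exact replacement for the hypotheses of \cite{ZBH}.

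\begin{thm}\label{t1}
For a population and a law $H$, the following are equivalent.
\begin{itemize}
\item[(i)] $H$ fits at infinitely many $c\in(0,1]$.
\item[(ii)] $H$ fits at every $c\in(0,1]$.
\item[(L)] For all real $x,y$, the ESD of $xS_n+yT_n^{-1}$ converges to the law of $xs+y/t$ under $H$.
\end{itemize}
In that case $\av{T_n(C_n-zI)^{-1}}$ converges almost surely to the function $g(z)$ of \eqref{system}.

Likewise, $C_n$ has an almost sure LSD for infinitely many $c\in(0,1]$ if and only if it has one for all such $c$, and if and only if the ESD of $xS_n+yT_n^{-1}$ converges for all real $x,y$.
\end{thm}

Call a law on $\mathbb R$ \emph{thick} if it dominates a positive multiple of Lebesgue measure on some nonempty open interval. A law with a continuous density is thick. A discrete or singular law is not.

\begin{thm}\label{t2}
Let $F_1$ and $F_2$ be laws with compact support in $[0,\infty)$ and $(0,\infty)$, respectively. Consider populations with $F^{S_n}\to F_1$ and $F^{T_n}\to F_2$.
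\begin{itemize}
\item[(1)] If $F_1$ or $F_2$ is not thick, then every such population that is fitted by some $H$ at infinitely many ratios has $\Delta=0$.
\item[(2)] If both are thick, then there is such a population, with real matrices, that is fitted by $F_1\otimes F_2$ at every ratio and for which $\|[S_n,T_n^{-1}]\|_2$ has a positive limit.
\end{itemize}
\end{thm}

The next theorem says how large the commutator can be. Let $h$ be the density of the absolutely continuous part of the law of $s$ under $H$, and put
\[
\omega(x)=h(x)\operatorname{Var}_H(1/t\mid s=x).
\]

\begin{thm}\label{t3}
\begin{itemize}
\item[(1)] If $H$ fits a population at infinitely many ratios, then
\begin{equation}\label{bound}
\Delta\le6\iint_{x<y}(y-x)\,\operatorname*{ess\,inf}_{(x,y)}\omega\;dx\,dy .
\end{equation}
The same bound holds with the roles of $s$ and $1/t$ exchanged.
\item[(2)] Suppose that the law of $(s,1/t)$ under $H$ is invariant under rotations about some point. Then $H$ fits, at every ratio, a real population for which \eqref{bound} is an equality. No population with the same LSDs of $S_n$ and $T_n$, fitted or not, has a larger $\Delta$.
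\end{itemize}
\end{thm}

In particular, $\Delta=0$ in part (1) if one of $s,t$ is a measurable function of the other. There is also a topological obstruction.

\begin{thm}\label{t4}
Suppose that the support of $H$ has empty interior and connected complement in $\mathbb R^2$. Then $H$ fits a population $(S_n,T_n)$ at infinitely many ratios if and only if there is a commuting population $(S_n',T_n')$, whose joint eigenvalue law converges to $H$, such that
\[
\|S_n-S_n'\|_2+\|T_n-T_n'\|_2\to0 .
\]
\end{thm}

Neither condition on the support can be dropped. To see this, apply Theorem \ref{t3}(2) to the uniform laws on a disc and on a circle.

The last two theorems concern finitely many ratios. We write $\|F-F'\|_\infty$ for the Kolmogorov distance.

\begin{thm}\label{t5}
Suppose that all eigenvalues of all $T_n$ lie in $\{t_1,\dots,t_k\}$ and that $\av{S_n}\ge K^{-1}$. Let $\mathcal C\subset(0,1]$ consist of $4k+4$ ratios, at each of which $C_n$ has an LSD $F_c$. Then every $H$ supported in $[0,K]\times[K^{-1},K]$ satisfies
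\[
\max_{c\in\mathcal C}\|F_c-F_{c,H}\|_\infty\ge\kappa\Delta ,
\]
where $\kappa>0$ depends only on $K$, $\mathcal C$ and $t_1,\dots,t_k$. For $k\ge2$, the linear order in $\Delta$ is optimal.
\end{thm}

\begin{thm}\label{t6}
For every finite set $\mathcal C\subset(0,1]$ there are a real population and a law $H$ with the following properties. The marginals of $H$ are the LSDs of $S_n$ and $T_n$. At every $c\in\mathcal C$, the law $H$ fits and $\av{T_n(C_n-zI)^{-1}}\to g(z)$ almost surely. The LSD of $C_n$ exists at every $c\in(0,1]$, but no law fits at infinitely many ratios.
\end{thm}

\begin{remark}
Assumption (a) is more restrictive than the setting of \cite{ZBH}, where the matrices may be unbounded and $T_n$ may be singular. We do not treat those cases. The restriction $N\ge n$ guarantees that $R_n$ exists. The proof that (L) implies \eqref{system} also works for $c>1$, provided that $\operatorname{rank}S_n\le N$.
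\end{remark}

\begin{remark}
By $(m,g)$ we always mean the solution of \eqref{system} constructed in Section \ref{s32}. The requirement $m,g\in\mathbb C^+$ in \cite[Theorem 2.1]{ZBH} does not by itself single out a solution. For $c=1$ and $H=\delta_{(1,1)}$, the system reads $g=m$ and $m(1+m)^2=-1/z$. Both $m=(3+2i)/13$ and $m=(-17+6i)/13$ solve it at $z=-2197/(628+696i)\in\mathbb C^+$. We do not use that uniqueness statement.
\end{remark}

Below, $\|M\|$ is the spectral norm, and $L_u,L_v$ are the partial derivatives of a function $L(u,v)$.

\section{Proof of Theorem \ref{t1}}\label{s3}

We show that the LSD at each ratio depends on one function $L$ of two variables, and that the LSDs at infinitely many ratios determine $L$.

\subsection{Limit functions}

Put $A_n=T_n^{1/2}S_nT_n^{1/2}$ and
\[
L_n(u,v)=\av{\log(I+uA_n+vT_n)}.
\]
These functions are analytic and bounded by $\log2$ on the bidisc $|u|,|v|<1/(4K^2)$. By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly. We call the limits the \emph{limit functions} of the population. A commuting population with limiting joint law $H$ has the single limit function
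\[
L_H(u,v)=\int\log(1+ust+vt)\,dH(s,t),
\]
and every $H$ arises from a diagonal population. For $u,v\ge0$ we have
\begin{equation}\label{pencil}
L_n(u,v)=\av{\log(T_n^{-1}+uS_n+vI)}-\av{\log T_n^{-1}}.
\end{equation}

\begin{lemma}\label{equiv}
The sequence $L_n$ converges if and only if the ESD of $xS_n+yT_n^{-1}$ converges for all real $x,y$. It converges to $L_H$ if and only if (L) holds.
\end{lemma}

\begin{proof}
If the ESDs converge, then \eqref{pencil} converges for small $u,v>0$, so all limit functions coincide. Under (L), the limit is $L_H$.

Conversely, suppose that $L_n$ converges. Then so does $\partial_vL_n=\av{(T_n^{-1}+uS_n+vI)^{-1}}$ for small $u,v>0$. Hence the ESD of $T_n^{-1}+uS_n$ converges for small $u>0$. If $L_n\to L_H$, its limit is the law of $1/t+us$. The moment $\av{(xS_n+yT_n^{-1})^k}$ is a homogeneous polynomial of degree $k$ in $(x,y)$, so it converges coefficientwise. This gives both claims for all $x,y$.
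\end{proof}

\subsection{The LSD attached to a limit function}\label{s32}

Let $L$ be any function analytic near the origin with $L(0,0)=0$. By the implicit function theorem, for small $w$ the system
\begin{equation}\label{uv}
u=w\,(1-cuL_v),\qquad v=w\,(1-cuL_u-cvL_v)
\end{equation}
has a unique solution $(u,v)$ near the origin. It is analytic in $w$, and both $u$ and $v$ equal $w+O(w^2)$. Multiplying the first equation by $v$ and the second by $u$, and subtracting, gives
\begin{equation}\label{curve}
u-v=cu^2L_u .
\end{equation}

The next lemma is a form of the deterministic equivalent of \cite{HLN}. We need it for nondiagonal $T_n$ and entries with only two moments, so we include a proof. It follows the leave-one-out argument of \cite{DS,ZBH}.

\begin{lemma}\label{limit}
Suppose that $L_n\to L$ along a subsequence. Along it, $F^{C_n}$ converges almost surely to a law $F_{c,L}$ on $[0,9K^2]$ that depends only on $c$ and $L$. For small $w>0$, with $(u,v)$ given by \eqref{uv},
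\begin{equation}\label{transform}
\int\frac{dF_{c,L}(x)}{1+wx}=1-uL_u-vL_v,\qquad \av{T_n(I+wC_n)^{-1}}\to L_v\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $n$ from matrices. Let $d_j$ and $\xi_j$ be the columns of $N^{-1/2}T^{1/2}R$ and $N^{-1/2}T^{1/2}X$, and let $y_j=d_j+\xi_j$. Then $C=\sum_jy_jy_j^*$ and $A=\sum_jd_jd_j^*$, so $\|d_j\|\le K$. Put
\[
G=(I+wC)^{-1},\qquad G_j=(I+wC-wy_jy_j^*)^{-1},\qquad \alpha_j=1+wy_j^*G_jy_j\ge1 .
\]
We have $0\le G\le G_j\le I$, and the Sherman--Morrison formula gives
\[
G=G_j-w\alpha_j^{-1}G_jy_jy_j^*G_j,\qquad y_j^*G=\alpha_j^{-1}y_j^*G_j .
\]
Let $M=M_n$ be nonrandom with bounded norm. Since $G_j-G$ has rank at most one, $|\tr(G_j-G)M|\le\|M\|$. The bounded differences inequality, applied to the columns of $X$, shows that $\av{GM}-\E\av{GM}\to0$ almost surely and in $L^1$.

Write $\approx$ when the difference tends to zero in $L^1$, uniformly in $j$. Put $b=1+wc_n\E\av{GT}\ge1$ and $\gamma_j=d_j^*G_jd_j$. By Lemma \ref{quad}, we have $\alpha_j\approx b+w\gamma_j$ and
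\begin{align*}
y_j^*GMy_j&\approx\alpha_j^{-1}\big(d_j^*G_jMd_j+c_n\E\av{GMT}\big),\\
d_j^*GMd_j&\approx\alpha_j^{-1}(\alpha_j-w\gamma_j)\,d_j^*G_jMd_j\approx b\,\alpha_j^{-1}d_j^*G_jMd_j .
\end{align*}
Sum over $j$, divide by $n$ and take expectations. With $\beta=\frac1N\sum_j\E\alpha_j^{-1}\in(0,1]$, we get
\[
\E\av{GMC}=b^{-1}\E\av{GMA}+\beta\,\E\av{GMT}+o(1).
\]
Set $u_n=w/b$ and $v_n=w\beta$, both in $(0,w]$. Since $\av{GM(I+wC)}=\av M$, it follows that
\[
\av M=\E\av{GM(I+u_nA+v_nT)}+o(1).
\]
The choices $M=(I+u_nA+v_nT)^{-1}$ and $M=T(I+u_nA+v_nT)^{-1}$ give
\[
\E\av G=1-u_nL_u-v_nL_v+o(1),\qquad \E\av{GT}=L_v+o(1),
\]
with the derivatives evaluated at $(u_n,v_n)$. Moreover $n-\tr G=\sum_jwy_j^*Gy_j=\sum_j(1-\alpha_j^{-1})$, so $1-\beta=c_n(1-\E\av G)$. Thus every limit point of $(u_n,v_n)$ solves \eqref{uv}. For small $w$, this proves that $\av G\to1-uL_u-vL_v$ and $\av{GT}\to L_v$ almost surely.

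Apply this to all small rational $w>0$. The values $\lim\av G$ determine every vague limit point of $F^{C_n}$. They tend to $1$ as $w\downarrow0$, so the limit is a probability law. As it does not depend on the law of the entries, we may bound its support using Gaussian entries. Lemma \ref{standard} then gives $\limsup\|C_n\|\le K(\sqrt K+2)^2\le9K^2$.
\end{proof}

By Vitali's theorem, $\av{(C_n-zI)^{-1}}$ and $\av{T_n(C_n-zI)^{-1}}$ converge almost surely on $\mathbb C\setminus[0,\infty)$ along the subsequence. Call the limits $m$ and $g$. At $z=-1/w$, equations \eqref{uv} and \eqref{transform} say that
\[
m=w(1-uL_u-vL_v),\quad g=wL_v,\quad u=\frac{w}{1+cg},\quad v=(1-c)w+cm .
\]
For $L=L_H$ this is \eqref{system}. It extends to $z\in\mathbb C^+$ by analytic continuation, because $\Im g\ge0$ and $\Im(zm)\ge0$ keep the denominator away from zero. Also $F_{c,L_H}=F_{c,H}$, since both are the LSD for a commuting population. Therefore $H$ fits at $c$ if and only if $F_{c,L}=F_{c,H}$ for every limit function $L$.

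\subsection{Recovering the limit function}

By \eqref{curve}, one ratio sees $L$ only along a curve through the origin. All these curves are tangent to the diagonal $u=v$. We therefore expand
\[
L(u,v)=\sum_{i,j}\ell_{ij}(u-v)^iv^j
\]
and give $\ell_{ij}$ the \emph{weight} $2i+j$. Write $a=\ell_{10}$. For a limit function, $a=\lim\av{A_n}\ge0$ along the defining subsequence.

\begin{lemma}\label{recover}
Let $L$ and $\tilde L$ be limit functions of populations with the same bound $K$. Let $\mathcal C\subset(0,1]$ be finite with $|\mathcal C|\ge2$, and put $\varepsilon=\max_{c\in\mathcal C}\|F_{c,L}-F_{c,\tilde L}\|_\infty$. If $\varepsilon=0$, then $L$ and $\tilde L$ have the same coefficients of weight at most $|\mathcal C|$. If $a\ge K^{-2}$, these coefficients differ by $O(\varepsilon)$, with constants depending only on $K$ and $\mathcal C$.
\end{lemma}

\begin{proof}
For any analytic $L$ with $L(0,0)=0$, let $\Psi(w)$ be the value of
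\[
\Phi=cL(u,v)+\log\frac wu+\frac vw-\frac vu
\]
at the solution of \eqref{uv}. This is the approximation of the mutual information in \cite{HLN}, whose stationarity is also used in \cite{DHLLN}. By \eqref{uv} and \eqref{curve},
\[
\Phi_v=cL_v+\frac1w-\frac1u=0,\qquad \Phi_u=cL_u-\frac1u+\frac v{u^2}=0 .
\]
So we may hold $u$ and $v$ fixed when differentiating $\Psi$ with respect to a parameter.

The function $\Psi$ is analytic at $0$, with $\Psi(0)=0$. Write $\Psi=c\sum_{k\ge1}\psi_kw^k$. Differentiation in $w$ gives
\begin{equation}\label{dpsi}
w\Psi'(w)=1-\frac vw=c\,(uL_u+vL_v).
\end{equation}
In the equations for $u/w$ and $v/w$, the ratio $c$ occurs only in the product $cw$. Solving them by iteration and using \eqref{dpsi}, we see that $\psi_k$ is a polynomial in $c$ and the $\ell_{ij}$, of degree at most $k-1$ in $c$. If $L$ is a limit function, then \eqref{transform} and \eqref{dpsi} give
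\[
\psi_k=\frac{(-1)^{k-1}}k\int x^k\,dF_{c,L}(x).
\]

By \eqref{curve}, $u-v=caw^2+O(w^3)$. Differentiation in $\ell_{ij}$ therefore gives
\[
\frac{\partial\Psi}{\partial\ell_{ij}}=c\,(u-v)^iv^j=c\,(ca)^iw^{2i+j}+O(w^{2i+j+1}).
\]
Thus $\partial\psi_k/\partial\ell_{ij}$ is zero when $2i+j>k$, and is $(ca)^i$ when $2i+j=k$. Since $a$ itself has weight $2$, we obtain
\begin{equation}\label{triangular}
\psi_1=\ell_{01},\qquad \psi_2=\ell_{02}+\frac{ca^2}2+\Xi_2,\qquad
\psi_k=\sum_{2i+j=k}c^ia^i\ell_{ij}+\Xi_k\quad(k\ge3).
\end{equation}
Here $\Xi_k$ is a universal polynomial in $c$ and the coefficients of weight less than $k$.

Now let $k\le|\mathcal C|$. The LSDs are supported in $[0,9K^2]$, so $\psi_k-\tilde\psi_k=O(\varepsilon)$ for $c\in\mathcal C$. By Lagrange interpolation, the coefficient of each power of $c$ in $\psi_k-\tilde\psi_k$ is $O(\varepsilon)$. The coefficients of $L$ and $\tilde L$ of weight at most $|\mathcal C|$ are bounded, by Cauchy's estimates.

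Suppose that $a>0$. We use \eqref{triangular} inductively. The cases $k=1,2$ show that $\ell_{01}-\tilde\ell_{01}$, $\ell_{02}-\tilde\ell_{02}$ and $a^2-\tilde a^2$ are $O(\varepsilon)$. As $\tilde a\ge0$, we get $|a-\tilde a|\le|a^2-\tilde a^2|/a$. For $k\ge3$, the coefficient of $c^i$ shows that $a^i\ell_{ij}-\tilde a^i\tilde\ell_{ij}=O(\varepsilon)$ when $2i+j=k$. Hence $\ell_{ij}-\tilde\ell_{ij}=O(\varepsilon)$. The constants depend only on $K$, $\mathcal C$ and a lower bound for $a$.

It remains to treat $a=0$ and $\varepsilon=0$. Then $\tilde a=0$ by the case $k=2$. Since $0\le\partial_uL_n\le\av{A_n}$ for $u,v\ge0$, neither $L$ nor $\tilde L$ depends on $u$. So only the coefficients $\ell_{0j}$ remain, and the same induction determines them.
\end{proof}

\subsection{Completing the proof}

Lemmas \ref{equiv} and \ref{limit} show that (L) implies (ii) and the statement about $g$. Clearly (ii) implies (i). Assume (i), and enlarge $K$ so that $H$ is supported in $[0,K]\times[K^{-1},K]$. By Lemma \ref{recover}, every limit function equals $L_H$. Hence (L) holds by Lemma \ref{equiv}.

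If $C_n$ has an LSD at infinitely many ratios, Lemma \ref{recover} shows that any two limit functions coincide, so $L_n$ converges. If $L_n$ converges, the LSD exists at every ratio by Lemma \ref{limit}. Together with Lemma \ref{equiv}, this proves the last assertion. \qed

\section{Proofs of Theorems \ref{t2}--\ref{t4}}\label{s4}

Put $P_n=S_n$ and $Q_n=T_n^{-1}$, and let $\nu$ be the law of $(p,q)=(s,1/t)$ under $H$. Condition (L) says that the ESD of $xP_n+yQ_n$ converges to the law of $xp+yq$ under $\nu$.

\subsection{Block populations}\label{s41}

Let $(P,Q)$ be a bounded random pair of real symmetric $2\times2$ matrices, with $P\ge0$ and $Q$ uniformly positive definite. Choose a nonrandom sequence of pairs in the support of its law, whose empirical measures converge to that law. Let $P_n$ and $Q_n$ be the direct sums of the first $\lfloor n/2\rfloor$ pairs, with an extra diagonal entry $1$ if $n$ is odd. This defines a population. The ESD of $xP_n+yQ_n$ converges to the expected ESD of $xP+yQ$, and $\|[P_n,Q_n]\|_2^2\to\E\|[P,Q]\|_2^2$.

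We use two kinds of blocks, and mixtures of them. \emph{Scalar blocks} are $(pI,qI)$, where $(p,q)$ has a prescribed law. \emph{Anticommuting blocks} with center $(p_0,q_0)$ are
\[
P=p_0I+rE_1,\quad Q=q_0I+rE_2,\qquad
E_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad E_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
where $r$ is a symmetric random variable. For these blocks, $\|[P,Q]\|_2^2=4r^4$, and the expected ESD of $xP+yQ$ is the law of
\begin{equation}\label{proj}
xp_0+yq_0+r\sqrt{x^2+y^2}.
\end{equation}

\subsection{Proof of Theorem \ref{t3}}

Let $P,Q$ be $n\times n$ Hermitian matrices. Let $\lambda_i$ be the eigenvalues of $P$, and $Q_{ij}$ the entries of $Q$ in a corresponding orthonormal eigenbasis. Define
\[
\rho_{P,Q}=\frac1n\sum_{i,j}|Q_{ij}|^2\delta_{(\lambda_i,\lambda_j)},\qquad
\bar f(\lambda,\lambda')=\int_0^1f\big(\lambda+\theta(\lambda'-\lambda)\big)\,d\theta .
\]
For polynomials $\phi$ and $f=\phi''$, we have
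\begin{equation}\label{second}
\|[P,Q]\|_2^2=\int(\lambda-\lambda')^2d\rho_{P,Q},\qquad
\frac{d^2}{dy^2}\av{\phi(P+yQ)}\Big|_{y=0}=\int\bar f\,d\rho_{P,Q}.
\end{equation}
Indeed, for $\phi(x)=x^{k+2}$, both sides of the second identity equal $(k+2)\sum_{l=0}^k\av{QP^lQP^{k-l}}$. This is the identity behind Koplienko's spectral shift function \cite{Kop}.

(1) By Theorem \ref{t1}, (L) holds. Pass to a subsequence along which $\|[P_n,Q_n]\|_2^2\to\Delta$ and $\rho_{P_n,Q_n}$ converges weakly to a measure $\rho$. For $\lambda\ne\lambda'$, let $J=J(\lambda,\lambda')$ be the open interval between them. Put
\[
\eta(x)=\int_{\lambda\ne\lambda'}\frac{\mathbf 1\{x\in J\}}{|J|}\,d\rho(\lambda,\lambda').
\]
Fix $q_0\in\mathbb R$. Replacing $Q_n$ by $Q_n-q_0I$ changes $\rho_{P_n,Q_n}$ only on the diagonal $\lambda=\lambda'$. So a limit point $\rho'$ of the new measures agrees with $\rho$ off the diagonal. By (L) and \eqref{second},
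\begin{equation}\label{balance}
\int\bar f\,d\rho'=\int f(p)(q-q_0)^2\,d\nu
\end{equation}
for all polynomials $f$, and hence for all continuous $f$.

When $f\ge0$, the left side of \eqref{balance} is at least $\int f\eta\,dx$. Comparing absolutely continuous parts, we get
\[
\eta(x)\le h(x)\,\E_\nu\big[(q-q_0)^2\mid p=x\big]\quad\text{for almost every }x.
\]
The infimum over rational $q_0$ gives $\eta\le\omega$ almost everywhere. Since $|J|^3=6\iint_{x<y}(y-x)\mathbf 1\{x,y\in J\}\,dx\,dy$, we also have
\begin{equation}\label{layer}
\Delta=\int(\lambda-\lambda')^2d\rho=6\iint_{x<y}(y-x)\bigg(\int_{\lambda\neq\lambda'}\frac{\mathbf 1\{x,y\in J\}}{|J|}\,d\rho\bigg)dx\,dy .
\end{equation}
The inner integral is at most the value of $\eta$ at every point of $(x,y)$. This proves \eqref{bound}. The argument is symmetric in $P_n$ and $Q_n$.

(2) Let $\nu$ be invariant under rotations about $(p_0,q_0)$. Take anticommuting blocks with this center, and let $r$ have the law of $p-p_0$. The eigenvalues of $P$ and $Q$ lie in the supports of the marginals of $\nu$, so we obtain a population. By \eqref{proj} and rotation invariance, it satisfies (L). It has $\Delta=4\E r^4$.

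For this population, $\rho'=\E[r^2\delta_{(p_0+r,\,p_0-r)}]$ has no mass on the diagonal. Hence \eqref{balance} gives $\eta=h\,\E_\nu[(q-q_0)^2\mid p]\ge\omega$, and so $\eta=\omega$ almost everywhere. The intervals $J$ are concentric. Therefore the inner integral in \eqref{layer} equals $\operatorname*{ess\,inf}_{(x,y)}\eta$ for almost every $(x,y)$, and \eqref{bound} is an equality.

Finally, consider any population with the same two LSDs. Put $\hat P_n=P_n-p_0I$ and $\hat Q_n=Q_n-q_0I$. Then
\[
\|[P_n,Q_n]\|_2^2\le4\av{\hat P_n^2\hat Q_n^2}\le4\av{\hat P_n^4}^{1/2}\av{\hat Q_n^4}^{1/2}\to4\E r^4 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{t2}}

The map $t\mapsto1/t$ preserves thickness in both directions.

(1) By (L), the marginals of $H$ are $F_1$ and $F_2$. If $F_1$ is not thick, then $h$ has essential infimum zero on every interval. So does $\omega\le K^2h$, and \eqref{bound} gives $\Delta=0$. If $F_2$ is not thick, use the bound with $s$ and $1/t$ exchanged.

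(2) For $H=F_1\otimes F_2$, the law $\nu$ dominates a positive multiple of area measure on a rectangle. Hence $\nu=\theta\nu_1+(1-\theta)\nu_2$, where $0<\theta<1$, $\nu_1$ is uniform on a disc, and $\nu_2$ is a probability law. With probability $\theta$ take the anticommuting blocks constructed above for $\nu_1$. Otherwise take scalar blocks with law $\nu_2$. The resulting population satisfies (L), and $\|[P_n,Q_n]\|_2^2\to4\theta\,\E r^4>0$. \qed

\subsection{Proof of Theorem \ref{t4}}

Suppose first that the commuting population exists. Then also $\|T_n^{-1}-T_n'^{-1}\|_2\to0$. The moments of $xS_n+yT_n^{-1}$ and $xS_n'+yT_n'^{-1}$ therefore have the same limits, and (L) holds.

Conversely, assume (L). Identify $(p,q)$ with $p+iq$, and let $\Sigma\subset\mathbb C$ be the support of $\nu$. The map $(s,t)\mapsto(s,1/t)$ is a homeomorphism of the open upper half-plane, so $\Sigma$ has empty interior. A bounded component of $\mathbb C\setminus\Sigma$ would lie in the convex hull of $\Sigma$. Its preimage would be a nonempty bounded open set, disjoint from the support of $H$, with boundary in that support. This is excluded by hypothesis, so $\mathbb C\setminus\Sigma$ is connected.

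Let $\mu_n$ be the empirical law of the complex eigenvalues of $Z_n=P_n+iQ_n$. We claim that $\mu_n\to\nu$. Pass to a subsequence with $\mu_n\to\mu$. By (L), the polynomials $\av{(xP_n+yQ_n)^k}$ converge coefficientwise. Taking $(x,y)=(1,i)$, we get
\begin{equation}\label{moments}
\int z^kd\mu=\int z^kd\nu\qquad(k\ge0).
\end{equation}
Write $U_\mu(\zeta)=\int\log|z-\zeta|\,d\mu(z)$. By \eqref{moments}, $U_\mu=U_\nu$ near infinity.

We next show that $U_\mu\le U_\nu$ everywhere. Fix $\zeta\in\mathbb C$ and put $Z=Z_n-\zeta I$. Apply Jensen's inequality on the unit circle to the polynomial $\xi\mapsto\det(Z+\xi Z^*)$. It gives
\[
U_{\mu_n}(\zeta)=\frac1n\log|\det Z|\le\frac1{2\pi}\int_0^{2\pi}\frac1n\log\big|\det(e^{i\theta}Z+e^{-i\theta}Z^*)\big|\,d\theta .
\]
(A related angular integral appears in \cite{Hei}.) The matrix on the right is a real linear combination of $P_n$, $Q_n$ and $I$. By (L), its ESD converges to the law of $2\Re(e^{i\theta}(z-\zeta))$ under $\nu$. Bound $\log|x|$ by the continuous function $\log\max(|x|,\delta)$. Let $n\to\infty$ by dominated convergence, and then $\delta\downarrow0$ by monotone convergence. Since $\int_0^{2\pi}\log|2\cos\theta|\,d\theta=0$, we obtain
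\[
\limsup_nU_{\mu_n}(\zeta)\le\int\frac1{2\pi}\int_0^{2\pi}\log\big|2\Re(e^{i\theta}(z-\zeta))\big|\,d\theta\,d\nu(z)=U_\nu(\zeta).
\]
The average of $\log|z-\zeta|$ over $\zeta$ in a fixed disc is continuous in $z$. Hence the disc averages of $U_{\mu_n}$ converge to those of $U_\mu$. The functions $U_{\mu_n}$ are locally uniformly bounded above. By Fatou's lemma, every disc average of $U_\mu$ is thus at most that of $U_\nu$. Shrinking the discs gives $U_\mu\le U_\nu$, by Lemma \ref{potential}.

On the connected open set $\mathbb C\setminus\Sigma$, the function $U_\mu-U_\nu$ is subharmonic and nonpositive, and it vanishes near infinity. By the maximum principle it vanishes identically. So $U_\mu$ is harmonic there, and $\mu$ is supported in $\Sigma$. Now \eqref{moments} and Lavrentiev's theorem (Lemma \ref{lav}) give $\mu=\nu$. This proves the claim.

Take a Schur decomposition $Z_n=V_n(D_n+Y_n)V_n^*$, with $V_n$ unitary, $D_n$ diagonal and $Y_n$ strictly upper triangular. By (L) and the claim,
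\[
\|Y_n\|_2^2=\av{P_n^2}+\av{Q_n^2}-\int|z|^2d\mu_n\to0 .
\]
Put $P_n'=V_n(\Re D_n)V_n^*$ and $Q_n'=V_n(\Im D_n)V_n^*$. These matrices commute, and their joint eigenvalue law is $\mu_n$. They are within $\|Y_n\|_2$ of $P_n$ and $Q_n$ in the norm $\|\cdot\|_2$. Since $\Re D_n$ and $\Im D_n$ are the diagonals of $V_n^*P_nV_n$ and $V_n^*Q_nV_n$, they obey the bounds of Assumption (a). So $S_n'=P_n'$ and $T_n'=Q_n'^{-1}$ have the required properties. \qed

\section{Proofs of Theorems \ref{t5} and \ref{t6}}\label{s5}

\subsection{The lower bound}

Let $\varepsilon=\max_{c\in\mathcal C}\|F_c-F_{c,H}\|_\infty$. Pass to a subsequence along which $\|[S_n,T_n^{-1}]\|_2^2\to\Delta$ and $L_n\to L$. Then $F_{c,L}=F_c$ for $c\in\mathcal C$, and $a=\lim\av{S_nT_n}\ge K^{-2}$.

A term of degree at most $2k+2$ has weight at most $4k+4$. By Lemma \ref{recover}, the Taylor coefficients of $L$ and $L_H$ up to degree $2k+2$ differ by $O(\varepsilon)$. The part of $L_n$ of degree $d$ is $(-1)^{d-1}\av{(uA_n+vT_n)^d}/d$. Hence, for each fixed polynomial $\phi$ of degree at most $2k+2$,
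\[
\lim_n\av{\phi(T_n+yA_n)}=\int\phi(t+yst)\,dH+O(\varepsilon)
\]
holds coefficientwise in $y$.

Let $f(t)=\prod_{i=1}^k(t-t_i)^2$, so that $f(T_n)=0$. Taking $\phi=f$ and $y=0$ gives $\int f(t)\,dH=O(\varepsilon)$. Next take $\phi''=f$. By \eqref{second} and $f\ge0$,
\[
\lim_n\int\bar f\,d\rho_{T_n,A_n}=\int f(t)s^2t^2\,dH+O(\varepsilon)=O(\varepsilon).
\]
The measure $\rho_{T_n,A_n}$ is carried by the points $(t_i,t_j)$. We have $\bar f\ge0$, and $\bar f(t_i,t_j)>0$ whenever $t_i\ne t_j$. So \eqref{second} gives $\limsup\|[T_n,A_n]\|_2^2=O(\varepsilon)$ along the subsequence. Since $[T_n,A_n]=T_n^{3/2}[S_n,T_n^{-1}]T_n^{3/2}$, we conclude that $\Delta=O(\varepsilon)$.

For optimality, start from the commuting population whose $S$-blocks are $\operatorname{diag}(1,0)$ and whose $T$-blocks are $\operatorname{diag}(t_1,t_2)$. Let $H$ be its joint law. Rotate the $S$-block by $\pi/4$ in a fraction $\theta$ of the blocks. Then $\Delta$ is a positive constant times $\theta$, and all the LSDs exist by Theorem \ref{t1}. The matrix $R_n=\sqrt N\,(S_n^{1/2},\,0)$ changes by rank at most $\theta n+o(n)$. By Lemma \ref{standard}, $\|F_c-F_{c,H}\|_\infty\le\theta$ for every $c$. This proves Theorem \ref{t5}. \qed

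\subsection{A perturbation invisible at finitely many ratios}

Let $\nu$ be uniform on the unit disc $B$ centered at $(1,2)$, and let $H$ be the corresponding law of $(s,t)=(p,1/q)$. Let $\Omega$ be the concentric open disc of radius $1/2$. We shall perturb $L_H$ without changing its gradient on the curves \eqref{curve} for $c\in\mathcal C$.

We first show that these curves are algebraic. Put $\tau=2+u+v$ and $\sigma=\sqrt{1+u^2}$. Under $\nu$, the variable $q+up+v$ has the law of $\tau+\sigma\xi$, where $\xi$ is semicircular on $[-1,1]$. Hence
\[
\partial_uL_H=\gamma+\frac{u(1-\tau\gamma)}{\sigma^2},\qquad
\gamma=\E\frac1{\tau+\sigma\xi}=\frac2{\tau+\sqrt{\tau^2-\sigma^2}} .
\]
So $\Theta_c=cu^2\partial_uL_H-u+v$ is a nonzero algebraic function, analytic near the origin. Clear denominators in its minimal polynomial over $\mathbb R(u,v)$. The constant term is then a nonzero real polynomial $\Pi_c(u,v)$ that vanishes wherever $\Theta_c$ does. Put $\Pi=\prod_{c\in\mathcal C}\Pi_c^2$ and $d=\deg\Pi$.

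For real $\phi\in C_c^\infty(\Omega)$ and $k\ge1$, define
\[
\mathcal I_k[\phi](u,v)=\iint\frac{\phi(p,q)\,dp\,dq}{(q+up+v)^k},
\]
and let $\mathcal V_k$ be the vector space of these functions. Integration by parts gives the first two of the identities
\begin{gather*}
k\,\mathcal I_{k+1}[\phi]=\mathcal I_k[\partial_q\phi],\qquad ku\,\mathcal I_{k+1}[\phi]=\mathcal I_k[\partial_p\phi],\\
v\,\mathcal I_{k+1}[\phi]=\mathcal I_k[\phi]-\mathcal I_{k+1}[q\phi]-u\,\mathcal I_{k+1}[p\phi],
\end{gather*}
and the third is immediate. Thus multiplication by $1$, $u$ or $v$ maps $\mathcal V_{k+1}$ into $\mathcal V_k$. It follows that $\Pi\,\mathcal V_{d+2}\subset\mathcal V_2$.

Choose a nonzero $\phi_0\ge0$ in $C_c^\infty(\Omega)$, and then $\phi$ with $\mathcal I_2[\phi]=\Pi\,\mathcal I_{d+2}[\phi_0]$. Both marginals of $\chi=\partial_p\partial_q\phi$ vanish, and
\begin{equation}\label{ghost}
\iint\chi(p,q)\log(q+up+v)\,dp\,dq=-u\,\Pi\,\mathcal I_{d+2}[\phi_0]\not\equiv0 .
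\end{equation}
So $\chi$ is nonzero and has integral zero. Multiplying $\phi_0$ and $\phi$ by a positive constant, we arrange that $\min\chi=-2/\pi$. The signed measure $W=\nu+\chi\,dp\,dq$ has the same marginals as $\nu$. It is not positive, because its density takes the value $-1/\pi$.

We now realize the projections of $W$ by a population. Its density is the average of
\[
\frac2\pi(\mathbf 1_B-2\cdot\mathbf 1_\Omega)\qquad\text{and}\qquad\frac4\pi\mathbf 1_\Omega+2\chi .
\]
The second function is a probability density, and we realize it by scalar blocks. The first is rotation invariant. Its projection on any line through the center is
\[
\frac4\pi\Big(\sqrt{1-x^2}-\sqrt{(1-4x^2)_+}\Big),\qquad|x|\le1,
\]
which is also a probability density. We realize it by anticommuting blocks with center $(1,2)$, where $r$ has this density. Mix the two kinds of blocks with equal probabilities. By \eqref{proj}, the ESD of $xS_n+yT_n^{-1}$ converges to the image of $W$ under $(p,q)\mapsto xp+yq$.

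In particular, the LSDs of $S_n$ and $T_n$ are the marginals of $H$, and $C_n$ has an LSD at every ratio. By \eqref{pencil} and \eqref{ghost}, the limit function is
\[
L=L_H-u\,\Pi\,\mathcal I_{d+2}[\phi_0].
\]
Let $c\in\mathcal C$. By \eqref{curve}, the solution of \eqref{uv} for $L_H$ lies on $\{\Pi_c=0\}$. There $L$ and $L_H$ have the same gradient, because $\Pi_c^2$ divides $\Pi$. So it is also the solution for $L$, and \eqref{transform} gives the same $m$ and $g$.

Finally, suppose that some law $H'$ fitted at infinitely many ratios. By (L), the law of $(s,1/t)$ under $H'$ would have the same one-dimensional projections as $W$, and hence the same Fourier transform. It would then equal $W$, which is not positive. This contradiction proves Theorem \ref{t6}. \qed

\begin{remark}
The measure $\nu+\frac12\chi\,dp\,dq$ is a probability law. So two different commuting models can have the same marginals and the same $(m,g)$ at any prescribed finite set of ratios. By Theorem \ref{t1}, the laws $F_{c,H}$ at infinitely many ratios always determine $H$.
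\end{remark}

\section{Examples}\label{s6}

\begin{example}
The population \eqref{circle} consists of the anticommuting blocks for the uniform law $\nu$ on a unit circle. It has $\Delta=4\,\E\cos^4\theta=3/2$. If $\nu$ is replaced by any law supported on a proper closed arc of the circle, Theorem \ref{t4} forces $\Delta=0$ for every population satisfying (L).
\end{example}

\begin{example}
The closed curve need not be a circle. With probability $1/2$, take
\[
P=I+E_1,\qquad Q=2I+\gamma E_1+\sqrt{1-\gamma^2}\,E_2,
\]
where $\gamma$ is uniform on $[-1,1]$. Otherwise take scalar blocks that are uniform on the square $[0,2]\times[1,3]$. For the first kind, $x(P-I)+y(Q-2I)$ has eigenvalues $\pm\sqrt{x^2+y^2+2xy\gamma}$, and
\[
\E\cos\sqrt{x^2+y^2+2xy\gamma}=\cos x\,\frac{\sin y}y+\frac{\sin x}x\,\cos y-\frac{\sin x\,\sin y}{xy}.
\]
The scalar blocks cancel the last term. The mixture therefore has the characteristic function of the uniform law on the boundary of the square, and (L) holds with this law as $\nu$. Here $\Delta=2\,\E(1-\gamma^2)=4/3$. We do not know which closed curves carry such an example.
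\end{example}

\begin{example}
Without (L), the equations can fail badly at each single ratio. Let $T_0=\operatorname{diag}(1,\dots,k)$ and $S_0=T_0^{-1}+ee^*$, where $e=(1,\dots,1)^*$. If $S_0x=x/j$ with $1\le j\le k$, then the $j$th coordinate gives $e^*x=0$, and this forces $x=0$. So no product of an eigenvalue of $S_0$ and an eigenvalue of $T_0$ equals $1$. On the other hand, $T_0^{1/2}S_0T_0^{1/2}$ has the eigenvalue $1$ with multiplicity $k-1$.

Build $S_n$ and $T_n$ from copies of $\Lambda S_0$ and $T_0$, with $\Lambda$ large. By Lemma \ref{standard}, Gaussian noise eventually moves each singular value of $N^{-1/2}T_n^{1/2}R_n$ by at most $3\sqrt k$. So the LSD $F_c$ gives mass at least $1-1/k$ to the interval $\{x:|\sqrt x-\sqrt\Lambda|\le3\sqrt k\}$. By the same bound, $F_{c,H}$ gives it no mass if $H$ has the LSDs of $S_n$ and $T_n$ as its marginals. For all such $H$ and all $c\in(0,1]$, we conclude that
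\[
\|F_c-F_{c,H}\|_\infty\ge\frac12-\frac1{2k}.
\]
\end{example}

\appendix
\section{Appendix}

\begin{lemma}\label{quad}
Let $x\in\mathbb C^n$ have entries as in Assumption (c). Let the matrix $M$ be independent of $x$ with $\|M\|\le1$, and let $d\in\mathbb C^n$ be nonrandom. Then $\E|d^*Mx|^2\le\|d\|^2$, and $\E|x^*Mx-\tr M|=o(n)$ uniformly in $M$.
\end{lemma}

\begin{proof}
Condition on $M$. The first bound is immediate. The off-diagonal part of $x^*Mx$ has second moment at most $2\tr MM^*\le2n$. For the diagonal part, split $|x_i|^2-1$ into a bounded centered variable and a variable of $L^1$ norm at most $\delta$. These contribute $O_\delta(\sqrt n)$ and at most $\delta n$, respectively.
\end{proof}

\begin{lemma}[see {\cite[Chapter 5 and Appendix A]{BS}}]\label{standard}
For $n\times N$ matrices $Y$ and $Y'$, we have $\|F^{YY^*}-F^{Y'Y'^*}\|_\infty\le\operatorname{rank}(Y-Y')/n$, and their ordered singular values differ by at most $\|Y-Y'\|$. If $X_n$ has i.i.d.\ standard Gaussian entries and $n/N\to c$, then $\|X_n\|/\sqrt N\to1+\sqrt c$ almost surely.
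\end{lemma}

\begin{lemma}[see {\cite[Chapters 2 and 3]{Ran}}]\label{potential}
For a compactly supported probability law $\mu$ on $\mathbb C$, the function $U_\mu$ is subharmonic, and its distributional Laplacian is $2\pi\mu$. Its value at each point is the limit of its averages over shrinking discs centered there.
\end{lemma}

\begin{lemma}[Lavrentiev; see {\cite[Theorem 20.5]{Rud}}]\label{lav}
If a compact set $\Sigma\subset\mathbb C$ has empty interior and connected complement, then every continuous function on $\Sigma$ is a uniform limit of polynomials in $z$.
\end{lemma}

\end{document}
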